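\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Exact minimax regret for fair non-stationary bandits]
{The exact minimax regret for non-stationary multi-armed bandits with fairness constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bandit algorithm is $\delta$-fair if, with probability at least $1-\delta$, it never favours an arm over one that is at least as good. We study this constraint for $k$ arms whose means may move by $\rho$ per step over a horizon $T$. For $\rho=T^{-\kappa}$, Shaarad and Dukkipati gave a regret bound of $O(k^{3/2}T^{1-\alpha/2}\sqrt{\log T})$ with $\alpha<\min\{\kappa/2,1\}$. We introduce an algorithm, \textsc{Fair-Cert}, and prove three things, with $L=\log(k(1+T\rho^{2/3})/\delta)$: (i) it is $\delta$-fair for any prescribed $\delta$; (ii) its regret is $O(k^{4/3}(\rho L)^{1/3}T+\sqrt{k^3TL})$, with leading drift term $\frac{k-1}{2}(6k\rho L)^{1/3}T$; and (iii) no fair algorithm can asymptotically improve this term, even by a constant factor. In particular, for every $k\ge2$, $0<\kappa<3/2$ and $\delta=T^{-a}$ with $a>0$, the minimax regret of fair algorithms is asymptotic to $\frac{k-1}{2}\big((6+6a-4\kappa)k\log T\big)^{1/3}\,T^{1-\kappa/3}$.
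\end{abstract}

\maketitle

\section{Introduction}
Bandit algorithms are used to allocate treatments, offers and exposure among candidates whose quality has to be learned. In such applications the quality of a candidate changes over time, and it matters how candidates are treated while learning is under way. This paper determines how much reward must be given up to treat slowly changing candidates fairly.

We use the fairness condition of \citet{JKMR}. With probability at least $1-\delta$, the learner may at no time give one arm a higher selection probability than another unless the first has the strictly higher mean. Two arms that the data cannot order must then be treated alike. Equal treatment is transitive, so a sequence of nearly tied arms can force the learner to treat a poor arm like the best one.

What changes when the means drift? In a stationary environment, the order of two arms needs to be established only once. Under drift, the evidence for a preference loses its value with age. It can be renewed only by sampling the inferior arms, and this sampling must itself be fair.

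\citet{SD} introduced this problem for means that move by less than $T^{-\kappa}$ per step. Their algorithm \textsc{Fair-UCB}e combines chained confidence intervals with uniform exploration at a fixed rate. They show that it is $\delta$-fair for $\delta\ge2T^{-\alpha/2}$ and has regret $O(k^{3/2}T^{1-\alpha/2}\sqrt{\log T})$, for suitable $\alpha<\min\{\kappa/2,1\}$. We know of no later improvement, and of no lower bound for drifting means that uses the fairness constraint.

\subsection*{Contributions}
We give an algorithm that is $\delta$-fair for any $\delta$. It lowers the exponent of $T$ from more than $\max\{1-\kappa/4,1/2\}$ to $\max\{1-\kappa/3,1/2\}$, and the power of $k$ in the drift term from $3/2$ to $4/3$. We then prove a lower bound that matches the drift term in the power of $T$, the power of $k$, the logarithmic factor and the leading constant. This gives the exact asymptotic minimax regret for every number of arms. A second lower bound shows that the algorithm is optimal up to an absolute constant at every horizon and drift, whenever $\delta$ is at most $1/k$ and below an absolute constant.

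\section{Preliminaries}
There are $k\ge2$ arms and $T$ time steps. We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$, and $z_+^2$ means $(z_+)^2$. An environment fixes in advance, for each arm $i$ and time $t$, a distribution on $[0,1]$ with mean $\mu_i^t$. An algorithm maps the history before time $t$ to a distribution $\pi^t$ on $[k]$. It draws $i^t\sim\pi^t$ and observes a fresh sample $X^t$ from the distribution of that arm at time $t$.

For $\rho\in(0,1]$, let $\mathcal E(\rho)$ be the class of environments with
\[
|\mu_i^{t+1}-\mu_i^t|\le\rho\qquad\text{for all }i\in[k],\ t<T.
\]
The learner knows $T$ and $\rho$. This is the model of \citet{SD} with $\rho=T^{-\kappa}$. They require a strict inequality, which makes no difference to our bounds, since the lower bounds can be applied with a slightly smaller $\rho$.

\begin{definition}[$\delta$-Fairness; \citealp{JKMR}]
A \emph{violation} occurs at time $t$ if $\pi_i^t>\pi_j^t$ and $\mu_i^t\le\mu_j^t$ for some arms $i,j$. An algorithm is \emph{$\delta$-fair} if, in every environment in $\mathcal E(\rho)$, the probability that a violation occurs at some $t\in[T]$ is at most $\delta$.
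\end{definition}

The dynamic regret and its minimax value are
\[
R(T)=\sum_{t=1}^T\max_i\mu_i^t-\E\sum_{t=1}^T\mu_{i^t}^t,
\qquad
R^*=\inf_{\delta\text{-fair algorithms}}\ \sup_{\mathcal E(\rho)}R(T).
\]
For $\delta\in(0,1)$ we put
\[
L=\log\frac{k(1+T\rho^{2/3})}{\delta},\qquad g=(6k\rho L)^{1/3}.
\]
Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless we say otherwise.

A nonempty set $S\subseteq[k]$ is a \emph{top set} at time $t$ if $\mu_i^t>\mu_j^t$ for all $i\in S$, $j\notin S$. Top sets at the same time are nested, and uniform play on a top set is not a violation. For $n<k$, the \emph{spacing} $s_n^t$ is the difference between the $n$th and $(n+1)$th largest means at time $t$. Spacings, like differences of means, change by at most $2\rho$ per step.

The only external result we use is the maximal form of Bernstein's inequality \citep{Freedman}. If $D_1,\dots,D_N$ are independent and centred, $|D_t|\le b$ and $\sum_t\E D_t^2\le v$, then for $y>0$,
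\begin{equation}\label{eq:bern}
\Prob\Big\{\max_{n\le N}\sum_{t\le n}D_t\ge y\Big\}\le\exp\Big(-\frac{y^2}{2v+2by/3}\Big).
\end{equation}
The right side is at most $e^{-x}$ when $y\ge\sqrt{2vx}+2bx/3$.

\section{\textsc{Fair-Cert} Algorithm}
We begin with an informal calculation that explains the quantity $g$. Suppose that all arms are played uniformly, and that two Bernoulli arms have constant means near $1/2$ at distance $d$. Before favouring the better one, the learner must exclude the possibility that the two have been approaching each other at full speed and have just met. The Kullback--Leibler divergence to this alternative is about
\[
\frac1k\sum_{u\ge1}(d-2\rho u)_+^2\approx\frac{d^3}{6k\rho}.
\]
Fairness over the whole horizon calls for a divergence of about $L$, that is, for $d\ge g$. We therefore expect that a ladder of $k$ arms with spacing just below $g$ must be played uniformly, at a cost of $(k-1)g/2$ per step. The task is to lose no more than this in any environment, including those where arms cross and spacings oscillate.

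The algorithm uses the parameters
\begin{gather*}
\gamma=\max\Big\{g,\sqrt{3kL/T}\Big\},\qquad W=\frac{3kL}{\gamma^2},\qquad
m=\bigg\lfloor\min\Big\{\frac{L}{\log k},\frac1{100\gamma^2}\Big\}^{1/5}\bigg\rfloor .
\end{gather*}
Here $W$ is the length of its memory, and $1/m$ is the order of its relative inefficiency. If $m=0$, which happens only when $\gamma>1/10$, it plays uniformly on $[k]$ throughout. Otherwise let
\begin{gather*}
q=m^3,\qquad h=\lfloor W/q\rfloor,\qquad \Gamma=\Big(1+\frac1m\Big)^8\frac{q\gamma^2}{3},\\
\epsilon_r=3m\gamma\,2^r,\qquad n_r=\big\lceil10(r+1)kL/\epsilon_r^2\big\rceil\qquad(0\le r\le J),
\end{gather*}
where $J$ is the largest integer with $3m\gamma2^J\le1$. We have $J\ge0$ because $m\gamma\le1/10$.

To \emph{sample $B$ for $n$ steps} means to draw $n$ successive arms independently and uniformly from $B$, and then to compute, over those steps,
\begin{equation}\label{eq:est}
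x_i=\frac{|B|}{n}\sum_t\one\{i^t=i\}\Big(X^t-\frac12\Big),\qquad i\in B.
\end{equation}

Time is divided into epochs, and no data are carried from one epoch to the next. An epoch starts with \emph{screening}, a batched form of the chaining rule of \citet{JKMR}. This leaves a set $A$ of arms and discards the others for the rest of the epoch. Screening is followed by \emph{tracking}, which consists of $m^4$ blocks of $h$ steps. In block $b$ we sample a set $B_b\subseteq A$ and obtain estimates $x_i^b$, $i\in B_b$. An arm that was not sampled is given the lowest of these estimates:
\begin{equation}\label{eq:impute}
x_j^b=\min_{i\in B_b}x_i^b,\qquad j\in A\setminus B_b .
\end{equation}
The reason is that $j$ was left out because it was known to be worse than every arm of $B_b$. Evidence against any of those arms is therefore also evidence against $j$.

\begin{definition}[Certified set]
The \emph{evidence} for $i$ over $j$ at the start of block $b$ is
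\[
Z_{ij}^b=\sum_{u=1}^{\min\{q,\,b-1\}}\Big(x_i^{b-u}-x_j^{b-u}-\frac{(u+1)\gamma}{q}\Big)_+^2,\qquad i,j\in A.
\]
A nonempty set $S\subseteq A$ is \emph{certified} for block $b$ if $Z_{ij}^b\ge\Gamma$ for all $i\in S$ and $j\in A\setminus S$.
\end{definition}

The set $A$ is always certified. A smallest certified set can be found by graph search: draw an arc $i\to j$ when $Z_{ij}^b<\Gamma$, and take the smallest of the sets reachable from a single vertex. Algorithm~\ref{alg} lists the steps. Ties are broken by a fixed rule.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{Given}
\SetKwComment{Comment}{// }{}
\caption{Fair play on certified sets (\textsc{Fair-Cert}), for $m\ge1$}\label{alg}
\Input{Horizon $T$, drift bound $\rho$, fairness level $\delta$}
\ForEach{epoch, stopping as soon as $T$ steps have been played}{
  \Comment{\small Screening}
  $A\leftarrow[k]$\;
  \For{$r=J,J-1,\dots,0$}{
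    Sample $A$ for $n_r$ steps and list its arms by decreasing $x_i$\;
    At the first place, if any, where consecutive estimates differ by more than $2\epsilon_r$, remove all later arms from $A$\;
  }
  \Comment{\small Tracking}
  \For{$b=1,2,\dots,m^4$}{
    $B_b\leftarrow$ a certified set of smallest size\;
    Sample $B_b$ for $h$ steps and define $(x_i^b)_{i\in A}$ by \eqref{eq:est} and \eqref{eq:impute}\;
  }
}
\end{algorithm}

We state first the guarantees of the algorithm and then the lower bounds.

\begin{theorem}\label{thm:fair}
For all $k\ge2$, $T\ge1$, $\rho\in(0,1]$ and $\delta\in(0,1)$, \textsc{Fair-Cert} is $\delta$-fair.
\end{theorem}

\begin{theorem}\label{thm:regret}
There is an absolute constant $C$ such that, for all these parameters and every environment in $\mathcal E(\rho)$, \textsc{Fair-Cert} has regret
\[
R(T)\le(1+C\omega)\,\frac{k-1}{2}\,(6k\rho L)^{1/3}\,T+C\sqrt{k^3TL},
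\]
where $\omega=\big(\frac{\log k}{L}+g^2\big)^{1/5}$. In particular, $R(T)=O\big(k^{4/3}(\rho L)^{1/3}T+\sqrt{k^3TL}\big)$.
\end{theorem}

\begin{theorem}\label{thm:exact}
Consider any sequence of parameters $(k,T,\rho,\delta)$ with $\delta\to0$, $(\log k)/L\to0$ and $k^4\rho L\to0$. Then
\[
R^*\ge(1-o(1))\,\frac{k-1}{2}\,(6k\rho L)^{1/3}\,T .
\]
If also $\rho^2T^3/(kL)\to\infty$, then $R^*\sim\frac{k-1}{2}(6k\rho L)^{1/3}T$, and \textsc{Fair-Cert} attains this value.
\end{theorem}

\begin{theorem}\label{thm:finite}
Let $L_0=\log\big(\max\{1,T\rho^{2/3}/k^2\}/\delta\big)$ and $\Lambda=L_0^2/L$. There are absolute constants $c_0,\delta_0>0$ such that, for all $k,T,\rho$ and all $\delta\le\delta_0$,
\[
R^*\ge c_0\min\Big\{T,\ k^{4/3}(\rho\Lambda)^{1/3}T+\sqrt{k^3T\Lambda}\Big\}.
\]
If moreover $\delta\le1/k$ or $T\rho^{2/3}\ge k^3$, then
\begin{equation}\label{eq:order}
R^*=\Theta\Big(\min\Big\{T,\ k^{4/3}(\rho L)^{1/3}T+\sqrt{k^3TL}\Big\}\Big).
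\end{equation}
\end{theorem}

\begin{remark}
In Theorem~\ref{thm:exact} the number of arms may be fixed or may grow. The condition $k^4\rho L\to0$ says that the drift term is $o(T)$. The condition $\rho^2T^3/(kL)\to\infty$ says that it dominates $\sqrt{k^3TL}$.
\end{remark}

\section{Discussion}
Fix $k\ge2$, and let $\rho=T^{-\kappa}$ and $\delta=T^{-a}$ with $a>0$. For $0<\kappa<3/2$ we have $L\sim(1+a-2\kappa/3)\log T$, and Theorem~\ref{thm:exact} gives
\[
R^*\sim\frac{k-1}{2}\big((6+6a-4\kappa)\,k\big)^{1/3}\,T^{1-\kappa/3}(\log T)^{1/3}.
\]
For $\kappa\ge3/2$, \eqref{eq:order} gives the stationary order $\sqrt{T\log T}$. The exponent of $T$ in the bound for \textsc{Fair-UCB}e exceeds $\max\{1-\kappa/4,1/2\}$, so it approaches $1/2$ only for $\kappa\ge2$. At $\kappa=1$, where a mean can cross the unit interval once during the horizon, the exponent falls from above $3/4$ to $2/3$.

Without fairness, the bound of \citet{BGZ} with variation budget $\rho T$ has order $(k\rho)^{1/3}T$ up to a logarithmic factor. Fairness thus leaves the power of $\rho$ unchanged and costs a factor of about $k$.

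\subsection{On Exploration}
\textsc{Fair-Cert} has no exploration probability. An arm of $A$ returns to play when the evidence against it has aged below the threshold, and it leaves again once that evidence is restored. A spacing of size $s$ costs regret proportional to $s$ each time the arms below it are sampled. The evidence from such a sample, summed over the time for which it remains useful, is proportional to $s^3$ until the memory limit is reached. The proof of Theorem~\ref{thm:regret} uses this convexity to show that fluctuating spacings are asymptotically no worse than a constant spacing $g$.

\subsection{On Sublinearity}
In the range of \eqref{eq:order}, $R^*=o(T)$ if and only if $k^4\rho L\to0$ and $k^3L/T\to0$. For $\rho=T^{-\kappa}$ and up to logarithms, this means $T\gg k^{\max\{4/\kappa,3\}}$. The bound of \citet{SD} requires $T\gg k^{3/\alpha}$, where $3/\alpha>\max\{6/\kappa,3\}$.

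\subsection{On the Drift Assumption}
The bound on the change per step cannot be replaced by a bound on the number of changes. Suppose that an algorithm is $\delta$-fair in all environments with at most one change point. Take a stationary environment and a time $t$, and make all means equal from time $t$ on. The law of the history before $t$ is unaffected, so in the stationary environment too, $\pi^t$ is uniform with probability at least $1-\delta$. This holds for every $t$, so the regret is linear unless all means are equal. The same argument applies to a total variation budget of $1$.

\section{Proofs for Theorems \ref{thm:fair}--\ref{thm:finite}}

\subsection{Proof of Theorem \ref{thm:fair}}
Uniform play is fair, so assume $m\ge1$. The parameters satisfy
\begin{equation}\label{eq:par}
\begin{gathered}
m^5\log k\le L,\qquad m^5\gamma^2\le\tfrac1{100},\qquad 2\rho W\le\gamma,\\
1\le\frac TW\le1+T\rho^{2/3},\qquad \frac{m}{m+1}\,\frac Wq\le h\le\frac Wq .
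\end{gathered}
\end{equation}
Indeed, $2\rho W=g^3/\gamma^2$. The ratio $T/W$ equals $1$ or $T\rho^{2/3}(4/(3kL))^{1/3}$, and $kL\ge2\log2>4/3$. Finally, $W/q\ge300kLm^2\ge m+1$. Note that $2\rho h\le\gamma/q$.

The schedule of stages and blocks is deterministic. Since $n_r\le11(r+1)kL/\epsilon_r^2$ and $\sum_{r\ge0}(r+1)4^{-r}=16/9$, screening takes at most $W$ steps. Tracking takes between $mW/2$ and $mW$ steps. Hence an epoch has at most $2mW$ steps, and the number of epochs is at most
\begin{equation}\label{eq:epochs}
1+\frac{2T}{mW}\le\frac{3T}W\le3(1+T\rho^{2/3}).
\end{equation}
For the analysis we freeze the environment after time $T$ and let the last epoch finish. We now fix one epoch.

\subsubsection{Estimation errors}
When $B$ is sampled for $n$ steps, let $\bar\mu_i$ be the average of $\mu_i^t$ over those steps. The \emph{error} of this sampling is
\[
\xi=\max_{i,j\in B}\big|(x_i-x_j)-(\bar\mu_i-\bar\mu_j)\big|.
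\]

\begin{lemma}\label{lem:tail}
Conditionally on the past, for every $y\ge0$,
\[
\Prob\{\xi\ge y\}\le k^2\exp\Big(-\frac{ny^2}{k(1+y)}\Big).
\]
\end{lemma}

Say that screening stage $r$ \emph{succeeds} if its error is at most $\epsilon_r$. Let $G_1$ be the event that all stages succeed.

\begin{lemma}\label{lem:screen}
Stage $r$ fails with probability at most $4^{-r-1}e^{-L}$, so $\Prob(G_1^c)\le e^{-L}/3$. If stages $J,\dots,r$ succeed and $A$ is the set left after stage $r$, then at every time $t$ of the epoch $A$ is a top set and $s_n^t\le4\epsilon_r$ for all $n<|A|$.
\end{lemma}

Let $\xi_b$ be the error of block $b$. Let $G_2$ be the event that $\sum_b\xi_b^2<\Gamma$ over every run of at most $q$ consecutive blocks.

\begin{lemma}\label{lem:noise}
We have $\Prob(G_2^c)\le e^{-L}/(3m^2)$, and $\E[\xi_b\one_{G_2}]=O(\gamma/m)$ for every $b$.
\end{lemma}

These three lemmas are proved in the Appendix.

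\subsubsection{Validity of certificates}
From now on $A$ denotes the set left at the end of screening.

\begin{lemma}\label{lem:valid}
On $G_1\cap G_2$, each $B_b$ is a top set at every time in block $b$.
\end{lemma}

\begin{proof}
We use induction on $b$. Since $A$ is a top set throughout the epoch, the claim can fail only if $\mu_i^t\le\mu_j^t$ for some $i\in B_b$, $j\in A\setminus B_b$ and $t$ in block $b$. Suppose this happens, and consider the term of $Z_{ij}^b$ with index $u$. Every time $t'$ in block $b-u$ is within $(u+1)h$ steps of $t$, so
\[
\mu_i^{t'}-\mu_j^{t'}\le(u+1)\gamma/q .
\]

If $i\notin B_{b-u}$, then $x_i^{b-u}\le x_j^{b-u}$ by \eqref{eq:impute}, and the term is zero. Otherwise, let $j'=j$ if $j\in B_{b-u}$, and let $j'$ attain the minimum in \eqref{eq:impute} if not. In both cases $j'\in B_{b-u}$ and $x_j^{b-u}=x_{j'}^{b-u}$. By the induction hypothesis, $\mu_{j'}^{t'}\ge\mu_j^{t'}$ throughout block $b-u$. With averages taken over that block,
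\[
x_i^{b-u}-x_j^{b-u}\le\bar\mu_i-\bar\mu_{j'}+\xi_{b-u}\le(u+1)\gamma/q+\xi_{b-u}.
\]
Hence $Z_{ij}^b\le\sum_u\xi_{b-u}^2<\Gamma$, which contradicts the fact that $B_b$ is certified.
\end{proof}

By Lemmas~\ref{lem:screen} and \ref{lem:valid}, on $G_1\cap G_2$ the algorithm plays uniformly on a top set at every step of the epoch. This event fails with probability at most $\frac23e^{-L}$. By \eqref{eq:epochs}, the probability of any violation is at most $2(1+T\rho^{2/3})e^{-L}=2\delta/k\le\delta$. \qed

\subsection{Proof of Theorem \ref{thm:regret}}
If $m=0$, then $\gamma>1/10$ and $R(T)\le T\le10\gamma T$. Either $\gamma=g$ and $\omega\ge100^{-1/5}$, or $\gamma T=\sqrt{3kTL}$. The theorem holds in both cases, so assume $m\ge1$.

Fix an epoch. Let $T'$ be the number of its steps within the horizon, and $N$ the number of its blocks that begin within the horizon. Then $Nh\le T'+W$. We bound the expectation of the sum of the \emph{costs} $\max_i\mu_i^t-\sum_i\pi_i^t\mu_i^t$. Uniform play on a top set $B$ has cost
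\begin{equation}\label{eq:cost}
\sum_{n<|B|}\Big(1-\frac n{|B|}\Big)s_n^t\le\sum_{n=1}^{k-1}\Big(1-\frac nk\Big)\one\{|B|>n\}\,s_n^t .
\end{equation}
The weights $1-n/k$ add up to $(k-1)/2$, and we treat each $n$ separately. For $1\le b\le N$ let
\[
y_{n,b}=\one\{|B_b|>n\}\Big(\min_{t\text{ in block }b}s_n^t-\xi_b\Big)_+ .
\]
The next lemma is the main step.

\begin{lemma}\label{lem:account}
On $G_1\cap G_2$, for every $n<k$,
\[
\sum_{b=1}^Ny_{n,b}\le\big(1+O(1/m)\big)N\gamma+O(q\gamma).
\]
\end{lemma}

\begin{proof}
Write $y_b=y_{n,b}$, put $y_b=0$ for $b\notin[N]$, and define
\[
\Phi_b=\sum_{u=1}^q\Big(y_{b-u}-\frac{(u+1)\gamma}q\Big)_+^2,\qquad b\ge1 .
\]
We first show that
\begin{equation}\label{eq:stop}
\Phi_b\ge\Gamma\quad\Longrightarrow\quad y_b=0 .
\end{equation}
We may assume $b\le N$. Take any $u$ whose term in $\Phi_b$ is positive. At the start of block $b-u$, the $n$th spacing exceeds $(u+1)\gamma/q\ge2\rho(u+1)h$. So the set $S$ of the $n$ best arms at that time remains a top set until the end of block $b$. It is the unique top set of size $n$ in block $b$, and therefore does not depend on $u$.

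The set $B_{b-u}$ has more than $n$ arms and is a top set in its block, by Lemma~\ref{lem:valid}. Thus $S\subsetneq B_{b-u}$. For $i\in S$ and $j\in B_{b-u}\setminus S$ we have $\mu_i^t-\mu_j^t\ge s_n^t$ throughout block $b-u$, and so
\[
x_i^{b-u}-x_j^{b-u}\ge y_{b-u}.
\]
Since $B_{b-u}\setminus S$ is nonempty, \eqref{eq:impute} extends this inequality to all $j\in A\setminus S$. Summing over the positive terms gives $Z_{ij}^b\ge\Phi_b\ge\Gamma$ for all $i\in S$, $j\in A\setminus S$. So $S$ is certified and $|B_b|\le n$, which proves \eqref{eq:stop}.

Shifting the index $u$ shows that $\Phi_{b+1}\le\Phi_b+y_b^2$. Also $\Phi_1=0$, and $y_b\le4\epsilon_0=12m\gamma$ by Lemma~\ref{lem:screen}. By \eqref{eq:stop} and induction, for all $b\ge1$,
\[
\Phi_b\le\Gamma+144m^2\gamma^2=\big(1+O(1/m)\big)\frac{q\gamma^2}3 .
\]
Summing over $b\le N+q$ and exchanging the order of summation, we obtain
\begin{equation}\label{eq:budget}
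\sum_{b=1}^N\sum_{u=1}^q\Big(y_b-\frac{(u+1)\gamma}q\Big)_+^2\le(N+q)\big(1+O(1/m)\big)\frac{q\gamma^2}3 .
\end{equation}

Put $\lambda_u=(q+1-u)\gamma/q>0$ and $\gamma'=(1+2/q)\gamma$, so that $y_b-(u+1)\gamma/q=\lambda_u+(y_b-\gamma')$. For $\lambda\ge0$ and real $z$ we have $(\lambda+z)_+^2\ge\lambda^2+2\lambda z$. Moreover $\sum_u\lambda_u^2\ge q\gamma^2/3$ and $2\sum_u\lambda_u=(q+1)\gamma$. The left side of \eqref{eq:budget} is therefore at least
\[
\frac{Nq\gamma^2}3+(q+1)\gamma\sum_{b=1}^N(y_b-\gamma').
\]
It follows that $\sum_{b\le N}(y_b-\gamma')\le O(N\gamma/m+q\gamma)$, which gives the lemma.
\end{proof}

\subsubsection{Cost of tracking}
At every time $t$ in block $b\le N$,
\[
\one\{|B_b|>n\}\,s_n^t\le y_{n,b}+\xi_b+\gamma/q .
\]
By \eqref{eq:cost} and Lemmas~\ref{lem:noise}--\ref{lem:account}, the expected cost of tracking on $G_1\cap G_2$ is at most
\[
\frac{k-1}2\,h\Big[\big(1+O(1/m)\big)N\gamma+O(q\gamma)\Big]
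\le\big(1+O(1/m)\big)\frac{k-1}2\gamma T'+O(k\gamma W).
\]

\subsubsection{Cost of screening and of failures}
Suppose that all stages played before stage $r$ succeed. Then every arm played from stage $r$ onwards is within $8k\epsilon_r$ of the best arm throughout the epoch. For $r<J$ this follows from Lemma~\ref{lem:screen}, and for $r=J$ from $\epsilon_J>1/2$. This has two consequences.

First, on $G_1$ the cost of screening is at most
\[
\sum_r8k\epsilon_rn_r=O(k^2L/\epsilon_0)=O(k\gamma W).
\]
Second, splitting $G_1^c$ according to the first stage that fails, its contribution to the expected cost of the epoch is at most
\[
T'\sum_r4^{-r-1}e^{-L}\cdot8k\epsilon_r=O(km\gamma e^{-L}T')=O(k\gamma T'/m),
\]
because $e^{-L}\le2^{-m^5}\le m^{-2}$.

Finally, on $G_1\cap G_2^c$ each tracking step costs at most $12km\gamma$. By Lemma~\ref{lem:noise} this contributes $O(k\gamma T'/m)$ as well.

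\subsubsection{Summing over epochs}
There are at most $1+2T/(mW)$ epochs, so
\[
R(T)\le\big(1+O(1/m)\big)\frac{k-1}2\gamma T+O(k\gamma W).
\]
Here $k\gamma W=k\sqrt{3kLW}\le\sqrt{3k^3TL}$. If $\gamma=g$, then $1/m=O(\omega)$. If $\gamma>g$, then $k\gamma T=\sqrt{3k^3TL}$. This proves the first bound of the theorem. The second follows because $\omega\le2^{1/5}$ when $g\le1$, and $R(T)\le gT$ when $g>1$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}
\subsubsection{Forcing uniform play}
Both lower bounds come from one lemma. We cut the horizon into periods, make all arms equal at the boundaries between periods, and consider the first non-uniform step in each period. Up to that step the algorithm has sampled uniformly, so the information it holds about the period can be computed.

Fix $\eta\in(0,1/40]$, $d\in(0,1/(2k)]$ and an integer $w\ge\eta d/\rho$. Put
\[
H=\Big\lceil\frac{kd}{2\eta\rho}\Big\rceil,\qquad K=\max\Big\{1,\Big\lfloor\frac{\eta T}H\Big\rfloor\Big\},\qquad M=\Big\lfloor\frac TK\Big\rfloor .
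\]
There will be $K$ periods of length $M$. Note that $K\ge\eta T/(2H)$. We use three terms.
\begin{itemize}
\item A \emph{cell} is a nonempty set $I_n=\{nw+1,\dots,(n+1)w\}\cap[M]$, $n\ge0$.
\item A \emph{test} is a triple $c=(I,i,j)$, where $I$ is a cell and $(i,j)$ is an ordered pair of arms with $|i-j|=1$.
\item A \emph{pattern} is an array $\nu=(\nu_i^t)_{i\in[k],t\in[M]}$ with $|\nu_i^t|\le kd/2$ and $|\nu_i^{t+1}-\nu_i^t|\le(1-\eta)\rho$.
\end{itemize}
Since $H\le kw/\eta^2$ and $M\le2H/\eta$, there are at most $2k/\eta^3+1$ cells. The number of tests is thus at most $5k^2/\eta^3=\eta e^x$, where
\[
x=\log(5k^2/\eta^4).
\]

\begin{lemma}\label{lem:lower}
Let $(\nu(\theta))_{\theta\in\Omega}$ be a finite family of patterns, $p$ a probability on $\Omega$, and $\Omega_0\subseteq\Omega$ a set with $p(\Omega_0)\ge1-\eta$. For each test $c$ let $f_c:\Omega_0\to\Omega$ be a map. Suppose that, for some $V,Q>0$:
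\begin{enumerate}[(i)]
\item for every $t\in[M]$, the $p$-average of $\max_i\nu_i^t(\theta)-\frac1k\sum_i\nu_i^t(\theta)$ is at least $(1-\eta)(k-1)d/2$;
\item for $\theta\in\Omega_0$ and $c=(I,i,j)$, the patterns $\nu=\nu(\theta)$ and $\tilde\nu=\nu(f_c(\theta))$ differ by at most $d$ in each entry, and
\[
\tilde\nu_i^t\le\tilde\nu_j^t\ \text{ for }t\in I,\qquad
\frac1k\sum_{t\le\max I}\ \sum_{l\in[k]}(\nu_l^t-\tilde\nu_l^t)^2\le V;
\]
\item $p(f_c^{-1}(\theta'))\le Q\,p(\theta')$ for all tests $c$ and all $\theta'\in\Omega$.
\end{enumerate}
Put
\[
\ell=\frac{2V}{1-k^2d^2}+6\sqrt{Vx}+6dx .
\]
If $\delta\le\eta$ and $Qe^\ell\delta\le\eta K$, then $R^*\ge(1-20\eta)\frac{k-1}2\,dT$.
\end{lemma}

The proof is in the Appendix.

\subsubsection{A ladder with rare ties}
Fix $\eta\in(0,1/40]$. In this part, constants may depend on $\eta$. Take
\[
d=(1-9\eta)^{1/3}g,\qquad w=\lceil\eta d/\rho\rceil .
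\]
By assumption $kd\to0$, so eventually $d\le1/(2k)$.

Let $\Omega$ consist of an element $0$, of probability $1-\eta$, and of all tests, which share the remaining probability equally. Let $\Omega_0=\{0\}$ and $f_c(0)=c$. The pattern of $0$ is the ladder
\[
\nu_i^t(0)=\Big(\frac{k+1}2-i\Big)d .
\]
For $c=(I,i,j)$, obtain $\nu(c)$ from the ladder by lowering the higher of the arms $i,j$ and raising the lower one, each by
\[
\Big(\frac d2-(1-\eta)\rho\operatorname{dist}(t,I)\Big)_+ .
\]
These arrays are patterns, and in $\nu(c)$ the arms $i$ and $j$ are tied on $I$. Condition (i) holds, and (iii) holds with $Q=e^x$. Bounding the sum over times before $I$ by an integral shows that (ii) holds with
\[
V=\frac2k\Big(\frac{wd^2}4+\frac{d^3}{24(1-\eta)\rho}\Big).
\]
Since $w\le\eta d/\rho+1$ and $1/(1-\eta)\le1+2\eta$,
\[
2V\le(1+8\eta)\frac{d^3}{6k\rho}+1\le(1-\eta)L+1 .
\]
The assumptions give $L\to\infty$ and $x=o(L)$. Hence $\ell+\log Q\le(1-\eta+o(1))L$.

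On the other hand, $H=O(k^{4/3}L^{1/3}\rho^{-2/3})$ and $K\ge\max\{1,\eta T/(2H)\}$. Therefore
\[
\log(\eta K/\delta)\ge L-O(\log(kL))=(1-o(1))L .
\]
So the lemma eventually applies, and
\[
R^*\ge(1-20\eta)(1-9\eta)^{1/3}\,\frac{k-1}2\,gT .
\]
Letting $\eta\to0$ proves the lower bound.

For the last statement, note that $\omega\to0$ and $\sqrt{k^3TL}/(kgT)=(kL/(36\rho^2T^3))^{1/6}\to0$. Theorems~\ref{thm:fair} and \ref{thm:regret} then give the matching upper bound. \qed

\subsection{Proof of Theorem \ref{thm:finite}}
We have $L_0\le L\le L_0+4\log k$, and $L_0\ge1$ when $\delta_0$ is small. Thus
\[
k^{-3}\le(1+4\log k)^{-1}\le\Lambda\le L_0 .
\]
Take $\eta=1/40$ and, for an absolute constant $c_1\in(0,1/2]$ chosen below,
\[
d=c_1\min\Big\{\frac1k,\ \max\big\{(k\rho\Lambda)^{1/3},(k\Lambda/T)^{1/2}\big\}\Big\},\qquad w=\lceil2d/\rho\rceil .
\]

We perturb the ladder by random signs. Let $\Omega=\Omega_0$ be the set of arrays $\sigma_{i,n}\in\{-1,1\}$, $i\in[k]$, $0\le n\le\lceil M/w\rceil$, with the uniform distribution. Let $\phi_i$ be the piecewise linear interpolation of the values $\phi_i(nw)=\sigma_{i,n}$, and put
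\[
\nu_i^t=\Big(\frac{k+1}2-i\Big)d+\frac d2\,\phi_i(t).
\]
This is a pattern, since it moves by at most $d/w\le\rho/2$ per step. Condition (i) holds because $\nu_1^t-\frac1k\sum_i\nu_i^t$ has average $(k-1)d/2$.

For $c=(I_n,i,j)$, let $f_c$ set $\sigma_{i,n}=\sigma_{i,n+1}=-1$ and $\sigma_{j,n}=\sigma_{j,n+1}=1$, leaving the other signs unchanged. Then (iii) holds with $Q=16$, and $\tilde\nu_i^t\le\tilde\nu_j^t$ on $I_n$. Up to the end of $I_n$, two arms are changed, by at most $d$, on at most $\min\{2w,T\}$ steps. So (ii) holds with $V=4d^2\min\{w,T\}/k$.

If the maximum in the definition of $d$ is attained by its second term, then $V\le4c_1^2\Lambda$. Otherwise
\[
V\le\frac{8d^3}{k\rho}+\frac{4d^2}k\le8c_1^3\Lambda+\frac{4c_1^2}{k^3}\le8c_1^2\Lambda .
\]
Since $x=O(\log k)$ and $\log k\le L$, we have $\Lambda x=O(L_0^2)$ and $dx=O(c_1)$. Hence $\ell=O(c_1L_0)$. Fix $c_1$ so that $\ell\le L_0/4$.

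Next we show that $\log(K/\delta)\ge L_0/2$ when $\delta_0$ is small. Let $Y=T\rho^{2/3}/k^2$. If $Y\le1/\delta$, then $L_0\le2\log(1/\delta)$, and $K\ge1$ suffices. If $Y>1/\delta$, then $\Lambda\le L_0\le2\log Y$. It follows that $k\Lambda\le k^6Y^3=\rho^2T^3$, which is equivalent to $(k\Lambda/T)^{1/2}\le(k\rho\Lambda)^{1/3}$. So $d\le(k\rho\Lambda)^{1/3}$ and $H=O(k^2\rho^{-2/3}\log Y)$. Then $K$ is at least a constant multiple of $Y/\log Y$. As $Y>1/\delta_0$, we get $K\ge\sqrt Y$ for small $\delta_0$, and the claim follows.

Taking also $\delta_0\le640^{-4}$, we obtain $16e^\ell\delta\le K/40$. Lemma~\ref{lem:lower} now gives $R^*\ge kdT/8$, which is the first assertion. If $\delta\le1/k$ or $T\rho^{2/3}\ge k^3$, then $L_0\ge\log k$, so $\Lambda\ge L/25$. Together with Theorems~\ref{thm:fair} and \ref{thm:regret} and the bound $R^*\le T$, this proves \eqref{eq:order}. \qed

\section{Related work}
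Slowly varying bandits without fairness were studied by \citet{Slivkins}, who treats time as a context, and by \citet{WS}, who use a growing sliding window. \citet{BGZ} consider a budget on the total variation, and our use of epochs follows their restarting scheme. For two arms, \citet{KG} show that the minimax regret is $T\rho^{1/3}$ up to a factor $(\log T)^{1/3}$. Their algorithm suspends the inferior arm for as long as the drift bound guarantees that it stays inferior, which is a precursor of our tracking phase. Our analysis has to renew such guarantees for all $k-1$ spacings together, through fair play, and without losing a constant factor.

The fairness condition and the chaining rule are due to \citet{JKMR}. For stationary means and $\delta<1/\sqrt T$ they prove a regret bound of $O(\sqrt{k^3T\log(kT/\delta)})$, which corresponds to the second term of Theorem~\ref{thm:regret}. They also show that a fair algorithm can be forced to play uniformly for order $k^3$ steps, using a prior on ladders in which neighbouring arms may be tied. Both of our lower bounds build on that idea. We add ties that are local in time, and periods that share one failure probability $\delta$. The periods produce the factor $T\rho^{2/3}$ inside the logarithm.

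The closest work is \citet{SD}, whose model we use and whose bound we improve. The same fairness condition has been studied for linear bandits by \citet{JKMNR}, and for linear and smooth rewards with independent random contexts by \citet{ZW}. In those papers the reward functions do not change with time.

Our statistical tools have familiar ancestors. The evidence $Z_{ij}^b$ has the form of a Gaussian generalized likelihood ratio, as used in best arm identification by \citet{GK}. Triangular perturbations also determine the exact constants for estimating and testing a Lipschitz function in the supremum norm \citep{Korostelev,LT}. Confidence levels that depend on the scale, as in our screening phase, appear in \citet{AB}.

\section{Conclusion}
We have shown that, under the conditions of Theorem~\ref{thm:exact}, the minimax regret of $\delta$-fair algorithms for slowly varying bandits is asymptotic to $\frac{k-1}2(6k\rho L)^{1/3}T$, for every number of arms. It is attained by playing uniformly on the smallest set of arms that the recent data certify to be the best. At finite horizons, and for $\delta\le\delta_0$, our bounds match up to an absolute constant when $\delta\le1/k$ or $T\rho^{2/3}\ge k^3$. Otherwise they may differ by a factor $O(\log k)$, since $\Lambda\ge L/(1+4\log k)^2$. We have not optimized the lower order terms or evaluated the algorithm empirically.

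\appendix
\section{Proof of Lemmas \ref{lem:tail}--\ref{lem:noise} and \ref{lem:lower}}

\subsection{Proof of Lemma \ref{lem:tail}}
Fix distinct $i,j\in B$. Given the past, the variables
\[
Y_t=|B|\big(\one\{i^t=i\}-\one\{i^t=j\}\big)\big(X^t-\tfrac12\big)
\]
are independent, have means $\mu_i^t-\mu_j^t$, and have average $x_i-x_j$. They satisfy
\[
\E Y_t^2\le|B|^2\cdot\frac2{|B|}\cdot\frac14\le\frac k2,\qquad |Y_t-\E Y_t|\le\frac k2+1\le k .
\]
By \eqref{eq:bern}, the probability that $\sum_t(Y_t-\E Y_t)\ge ny$ is at most $\exp\big(-ny^2/(k(1+2y/3))\big)$. A union bound over ordered pairs completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:screen}}
Since $\epsilon_r\le1$ and $e^L\ge k\ge2$, Lemma~\ref{lem:tail} bounds the probability that stage $r$ fails by
\[
k^2e^{-5(r+1)L}\le e^{-L}e^{-2(r+1)L}\le4^{-r-1}e^{-L}.
\]
During an epoch, a difference of two means changes by at most $2\rho\cdot2mW\le2m\gamma\le\epsilon_r$. So if stage $r$ succeeds, then
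\[
\big|(x_i-x_j)-(\mu_i^t-\mu_j^t)\big|\le2\epsilon_r
\]
for all arms $i,j$ in the set sampled in that stage and all times $t$ of the epoch.

If $i$ is kept and $j$ is removed, then $x_i-x_j>2\epsilon_r$, and so $\mu_i^t>\mu_j^t$. By induction over the stages, the remaining set $A$ is a top set throughout the epoch. Arms of $A$ that are consecutive in the sorted list have means within $4\epsilon_r$ of each other. For $n<|A|$, some consecutive pair has exactly one member among the $n$ best arms at time $t$, with ties broken arbitrarily. Hence $s_n^t\le4\epsilon_r$. \qed

\subsection{Proof of Lemma \ref{lem:noise}}
Put $\beta=1+1/m$, $\tilde\xi_b=\min\{\xi_b,1/m\}$ and $U_b=h\tilde\xi_b^2/(\beta k)$. By Lemma~\ref{lem:tail}, conditionally on the past, $\Prob\{U_b\ge z\}\le k^2e^{-z}$ for all $z\ge0$. So $U_b$ is conditionally stochastically dominated by $2\log k$ plus a standard exponential variable. This gives
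\[
\E U_b\le2\log k+1,\qquad \E\big[e^{U_b/\beta}\mid\text{past}\big]\le k^{2/\beta}(m+1).
\]
By Markov's inequality, the sum of $U_b$ over a fixed run of at most $q$ blocks is less than
\[
z_0=2q\log k+\beta\big(L+\log(3m^6)+q\log(m+1)\big),
\]
except with probability $e^{-L}/(3m^6)$. It suffices to consider the longest run ending at each of the $m^4$ blocks. So the bound holds for all runs, except with probability $e^{-L}/(3m^2)$.

We have $3m^6\le4^{m^4}$ and $(m+1)^q\le2^{m^4}$. By \eqref{eq:par}, $3m^4\log2\le3L/m$ and $2q\log k\le2L/m$. Therefore
\[
z_0\le\Big(\frac2m+\Big(1+\frac1m\Big)\Big(1+\frac3m\Big)\Big)L\le\beta^6L .
\]
Outside the exceptional event, every run thus satisfies
\[
\sum_b\tilde\xi_b^2<\frac{\beta^7kL}h\le\frac{\beta^8qkL}W=\Gamma .
\]
Now $\Gamma\le256m^3\gamma^2/3<m^{-2}$ by \eqref{eq:par}. Hence $\tilde\xi_b<1/m$ and $\tilde\xi_b=\xi_b$ for all $b$, so $G_2$ holds.

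For the second claim, $\Gamma<m^{-2}$ also shows that $\xi_b=\tilde\xi_b$ on $G_2$. Moreover
\[
\E\tilde\xi_b^2\le\frac{\beta k}h(2\log k+1)=O\Big(\frac{q\gamma^2\log k}L\Big)=O\Big(\frac{\gamma^2}{m^2}\Big),
\]
and the claim follows from the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma \ref{lem:lower}}
\subsubsection*{The environment}
For $t\in[M]$, let $\psi(t)=1$ if $K=1$, and let
\[
\psi(t)=\min\{1,\ (t-1)/H,\ (M-t)/H\}\qquad\text{if }K\ge2 .
\]
Draw $\theta_1,\dots,\theta_K$ independently from $p$ before play starts. At step $t$ of period $e$, arm $i$ is Bernoulli with mean
\[
\tfrac12+\psi(t)\,\nu_i^t(\theta_e)\in[\tfrac14,\tfrac34].
\]
After the last period all means are $1/2$. Within a period, a mean moves by at most $(1-\eta)\rho+kd/(2H)\le\rho$ per step. If $K\ge2$, then $\psi$ vanishes at both ends of each period. So every realization lies in $\mathcal E(\rho)$.

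At least $(1-3\eta)T$ steps lie in a period and have $\psi=1$. This is clear if $K=1$. If $K\ge2$, the other steps number at most $2HK+K\le3\eta T$.

\subsubsection*{One period}
Fix a $\delta$-fair algorithm and a period $e$. Condition on $\theta_1,\dots,\theta_{e-1}$ and on the history before the period. The variable $\theta_e$ still has law $p$. Let $P_\theta$ be the conditional law of the history of the period given $\theta_e=\theta$. Let $P^{\mathrm u}_\theta$ be the law of that history when all arms are instead drawn uniformly.

Let $\tau$ be the first step of the period at which $\pi^t$, regarded as a function of the history, is not uniform. Let $D_e$ be the event that such a step exists. For a test $c=(I,i,j)$, let $F_c$ be the event that $\tau\in I$ and that $(i,j)$ is the lexicographically first pair with $|i-j|=1$ and $\pi_i^\tau>\pi_j^\tau$. The events $F_c$ partition $D_e$. The event $F_c\cap\{\tau=t\}$ is determined by the first $t-1$ steps of the period, and on it the algorithm is uniform at all those steps. Hence
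\begin{equation}\label{eq:unif}
P_\theta(F_c)=P^{\mathrm u}_\theta(F_c)\qquad\text{for all }\theta\text{ and }c .
\end{equation}

Fix $\theta\in\Omega_0$ and $c=(I,i,j)$, and write $\theta'=f_c(\theta)$. Let $\zeta_t$ be the log-likelihood ratio of $P^{\mathrm u}_\theta$ to $P^{\mathrm u}_{\theta'}$ for step $t$. These variables are independent under $P^{\mathrm u}_\theta$. For Bernoulli means $u,u'$ within $kd/2\le1/4$ of $1/2$, the log-likelihood ratio is at most $4|u-u'|$ in absolute value, and the Kullback--Leibler divergence is
\[
\int_u^{u'}\frac{v-u}{v(1-v)}\,\mathrm dv\le\frac{2(u-u')^2}{1-k^2d^2}.
\]
Since $0\le\psi\le1$, condition (ii) gives $|\zeta_t|\le4d$ and, with expectations under $P^{\mathrm u}_\theta$,
\[
\sum_{t\le\max I}\E\zeta_t\le\frac{2V}{1-k^2d^2},\qquad \sum_{t\le\max I}\E\zeta_t^2\le16V .
\]
Each $\E\zeta_t$ is nonnegative. Apply \eqref{eq:bern} with $b=8d$ and $v=16V$. It shows that all partial sums of the $\zeta_t$ up to time $\max I$ are at most $\ell$, except with probability $e^{-x}$.

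We change measure on each event $F_c\cap\{\tau=t\}\cap\{\sum_{s<t}\zeta_s\le\ell\}$, sum over $t\in I$, and use \eqref{eq:unif}. This yields
\[
P_\theta(F_c)\le e^{-x}+e^\ell P_{\theta'}(F_c).
\]
Let $\mathcal V_{\theta'}$ be the event that a violation occurs in the period when its pattern is $\nu(\theta')$. For $\theta'=f_c(\theta)$, condition (ii) gives $F_c\subseteq\mathcal V_{\theta'}$. Now sum over $\theta\in\Omega_0$ and over the at most $\eta e^x$ tests. By (iii) and the disjointness of the $F_c$,
\begin{equation}\label{eq:period}
\begin{aligned}
\sum_{\theta\in\Omega_0}p(\theta)P_\theta(D_e)
&\le\eta+Qe^\ell\sum_{\theta'\in\Omega}p(\theta')\sum_cP_{\theta'}(F_c\cap\mathcal V_{\theta'})\\
&\le\eta+Qe^\ell\sum_{\theta'\in\Omega}p(\theta')P_{\theta'}(\mathcal V_{\theta'}).
\end{aligned}
\end{equation}

\subsubsection*{All periods}
Let $v_e$ be the unconditional probability that the first violation occurs in period $e$. The algorithm is $\delta$-fair for every realization of the environment, so $\sum_ev_e\le\delta$.

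The event that no violation precedes period $e$ is determined by the variables on which we conditioned, and has probability at least $1-\delta$. Integrating \eqref{eq:period} over this event, and using $p(\Omega\setminus\Omega_0)\le\eta$, we get
\[
\Prob(D_e)\le\delta+2\eta+Qe^\ell v_e .
\]
Hence $\sum_e\Prob(D_e)\le3\eta K+Qe^\ell\delta\le4\eta K$.

Outside $D_e$ the algorithm is uniform throughout period $e$. At a step with $\psi=1$, the cost of uniform play is the quantity averaged in (i), which lies in $[0,kd]$. The expected cost of such a step is therefore at least
\[
(1-\eta)\frac{k-1}2d-kd\,\Prob(D_e).
\]
Every period has the same number of these steps, and $k\le2(k-1)$. So the regret, averaged over the environment, is at least
\[
(1-3\eta)(1-17\eta)\frac{k-1}2\,dT\ge(1-20\eta)\frac{k-1}2\,dT .
\]
Some realization of the environment has at least this regret. \qed

\footnotesize
\begin{thebibliography}{99}

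\bibitem[Audibert and Bubeck(2009)]{AB}
Audibert, J.-Y. and S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. In \emph{Conference on Learning Theory}.

\bibitem[Besbes et~al.(2014)]{BGZ}
Besbes, O., Y. Gur, and A. Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Freedman(1975)]{Freedman}
Freedman, D.~A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3(1), 100--118.

\bibitem[Garivier and Kaufmann(2016)]{GK}
Garivier, A. and E. Kaufmann (2016). Optimal best arm identification with fixed confidence. In \emph{Conference on Learning Theory}.

\bibitem[Joseph et~al.(2016a)]{JKMR}
Joseph, M., M. Kearns, J. Morgenstern, and A. Roth (2016a). Fairness in learning: Classic and contextual bandits. In \emph{Advances in Neural Information Processing Systems}. arXiv:1605.07139.

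\bibitem[Joseph et~al.(2016b)]{JKMNR}
Joseph, M., M. Kearns, J. Morgenstern, S. Neel, and A. Roth (2016b). Fair algorithms for infinite and contextual bandits. arXiv:1610.09559.

\bibitem[Korostelev(1993)]{Korostelev}
Korostelev, A.~P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Teoriya Veroyatnostei i ee Primeneniya} 38(4), 875--882.

\bibitem[Krishnamurthy and Gopalan(2021)]{KG}
Krishnamurthy, R. and A. Gopalan (2021). On slowly-varying non-stationary bandits. arXiv:2110.12916.

\bibitem[Lepski and Tsybakov(2000)]{LT}
Lepski, O.~V. and A.~B. Tsybakov (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. \emph{Probability Theory and Related Fields} 117, 17--48.

\bibitem[Shaarad and Dukkipati(2020)]{SD}
Shaarad, A.~R. and A. Dukkipati (2020). A regret bound for non-stationary multi-armed bandits with fairness constraints. arXiv:2012.13380.

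\bibitem[Slivkins(2014)]{Slivkins}
Slivkins, A. (2014). Contextual bandits with similarity information. \emph{Journal of Machine Learning Research} 15, 2533--2568.

\bibitem[Wei and Srivastava(2018)]{WS}
Wei, L. and V. Srivastava (2018). On abruptly-changing and slowly-varying multiarmed bandit problems. In \emph{American Control Conference}.

\bibitem[Zhang and Wang(2026)]{ZW}
Zhang, Q. and W. Wang (2026). Attack-resistant uniform fairness for linear and smooth contextual bandits. arXiv:2602.04125.

\end{thebibliography}
\end{document}
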